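\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{A Sharp One-Nat Threshold for Similarity-Sensitive\\ Data Processing under Randomized Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miller showed that a deterministic map never increases similarity-sensitive entropy exactly when output similarities dominate input similarities, and that input laws on two points detect every failure. We determine how far this theorem extends to randomized channels. If the inequality must also hold in the presence of side information, the exact criterion is a geometric-mean condition weaker than domination. Without side information, the inequality on two-point laws implies that entropy rises by less than one nat on every law of finite entropy. The constant is sharp, even if one tests all laws on $o(n)$ of the $n$ input states. It is also a computational threshold. For finite rational instances, distinguishing ``entropy never rises'' from ``entropy can rise by $\theta$ nats'' is NP-hard for each fixed $\theta\in(0,1)$ and takes polynomial time for $\theta\ge1$. The output kernels in the extremal examples are neither positive semidefinite nor metric, and we show that this is necessary.
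\end{abstract}

\section{Introduction}

A new representation of a variable should not create distinctions that the variable did not have. When states may resemble one another, this requirement is a constraint on how similarity is assigned to the new states. Given a similarity kernel $K$ for an input $X$, we want a kernel $L$ for the output $Y$ with
\begin{equation}
  H_L(Y)\le H_K(X).
  \label{eq:dpi}
\end{equation}
Representations are often fixed before the data are seen, so we would like a single $L$ that serves every input law.

The entropy here is the order-one entropy of Leinster and Cobbold~\cite{lc}, treated on general spaces by Leinster and Roff~\cite{lr}. Our starting point is Miller's theory of representation change~\cite{miller}. He proves \eqref{eq:dpi} under \emph{domination}, meaning that two outputs are never less similar than their inputs, and he constructs the least dominating kernel by a \emph{max rule}. For deterministic maps he proves a converse~\cite[Thm.~3.6]{miller}. Its proof shows that three statements are equivalent: domination, \eqref{eq:dpi} for all laws, and \eqref{eq:dpi} for laws on two points. He gives no converse for randomized channels, and we know of none elsewhere.

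This leaves two questions about channels. Which pairwise condition should replace domination? And can \eqref{eq:dpi} still be certified for all laws, by small test laws or by any efficient method?

Our answers are as follows.
\begin{itemize}
\item \textbf{An exact rule with side information.}
For an arbitrary channel, \eqref{eq:dpi} holds for all laws and all side information exactly when a certain geometric mean of output similarities is at least $K$ (Theorem~\ref{thm:exact}). This rule can retain almost all of an arbitrarily large entropy where the max rule retains almost none.

\item \textbf{A sharp gap of one nat.}
If \eqref{eq:dpi} holds for laws on at most two points, then $H_L(Y)\le h+1-e^{-h}$ whenever $H_K(X)=h<\infty$. The bound is sharp at every $h>0$, and tests on any fixed number of points do not improve it (Theorems~\ref{thm:onenat} and~\ref{thm:sharp}). With $n$ input states and tests on $k\ge2$ points, the largest possible increase tends to one nat if and only if $n/k\to\infty$. For $k\le n^{1-\delta}$ with $\delta>0$ fixed, it equals $1-(\log\log n+O(1))/\log n$ (Theorem~\ref{thm:finite}).

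\item \textbf{A matching computational lower bound.}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test that accepts all valid instances can replace one nat by a smaller constant (Theorem~\ref{thm:hard}). This holds even when $K$ is constant off the diagonal and the channel only appends an independent bit.
\end{itemize}

Domination does remain necessary if $K$ is $\{0,1\}$-valued, or if $L$ is positive semidefinite or metric (Proposition~\ref{prop:rigid}). The gap therefore concerns general similarity kernels, which is the class in which the max rule takes its values.

Throughout, spaces are standard Borel and logarithms are natural. Entropies take values in $[0,\infty]$, and we subtract an entropy only when it is finite.

\section{The Entropy Excess of a Channel}

This section fixes notation and proves the comparison lemma behind our upper bounds.

\subsection{Transports and tests}

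A \emph{similarity kernel} on $\mathsf X$ is a symmetric measurable function $K:\mathsf X^2\to[0,1]$ equal to $1$ on the diagonal. We call it \emph{metric} if $K(x,z)\ge K(x,y)K(y,z)$ for all $x,y,z$. For $X\sim\mu$, the typicality and the entropy are
\[
  \tau_K(x)=\int K(x,x')\,d\mu(x'),\qquad
  H_K(X)=H_K(\mu)=-\int\log\tau_K\,d\mu .
\]
A channel $W$ from $\mathsf X$ to $\mathsf Y$ is a Markov kernel $x\mapsto W_x$. We write $\mu W$ for the output law and $\E_x$ for expectation over $Y\sim W_x$. For a similarity kernel $L$ on $\mathsf Y$, the typicality $\tau_L$ is computed under $\mu W$.

\begin{definition}[Excess and $k$-point tests]
A \emph{transport} is a triple $(K,W,L)$ as above. Its \emph{excess} at a law $\mu$ of finite $K$-entropy, and its \emph{maximal excess}, are
\[
  D(\mu):=H_L(\mu W)-H_K(\mu),\qquad \Delta:=\sup_\mu D(\mu).
\]
The transport \emph{passes the $k$-point test} if $D(\mu)\le0$ for every law supported on at most $k$ points. It satisfies \emph{domination} if, for all $x,x'$, we have $L\ge K(x,x')$ almost everywhere under $W_x\otimes W_{x'}$.
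\end{definition}

Point masses have zero entropy, so $\Delta\ge0$. Thus \eqref{eq:dpi} holds for all laws exactly when $\Delta=0$.

\subsection{Two means of output similarity}

\begin{definition}[Arithmetic and geometric means]
Let $A(y,x'):=\int L(y,y')\,dW_{x'}(y')$, and set
\[
  M(x,x'):=\E_x A(Y,x'),\qquad
  G(x,x'):=\exp\E_x\log A(Y,x').
\]
\end{definition}

The function $M$ is symmetric, while $G$ need not be. Jensen's inequality gives $G\le M\le1$, and domination implies $G\ge K$. For a deterministic map $f$, both means equal $L(f(x),f(x'))$.

Fix a law $\mu$ of finite $K$-entropy. Where $\tau_K(x)>0$, which is $\mu$-almost everywhere, define the \emph{local excess} $d(x)$ and a probability law $\nu_x$ by
\[
  d(x):=\E_x\log\frac{\tau_K(x)}{\tau_L(Y)},\qquad
  d\nu_x(x'):=\frac{K(x,x')}{\tau_K(x)}\,d\mu(x').
\]
Then $D(\mu)=\E\,d(X)$.

\begin{lemma}[Local comparison]
\label{lem:local}
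If $\tau_K(x)>0$, then
\[
  d(x)\le\int\log\frac{K(x,x')}{G(x,x')}\,d\nu_x(x').
\]
\end{lemma}

\begin{proof}
Since $\tau_L(y)=\int A(y,x')\,d\mu(x')$, Jensen's inequality gives
\[
  \log\frac{\tau_L(y)}{\tau_K(x)}
  \ge\log\int\frac{A(y,x')}{K(x,x')}\,d\nu_x(x')
  \ge\int\log\frac{A(y,x')}{K(x,x')}\,d\nu_x(x').
\]
Average over $y\sim W_x$. The integrals may be exchanged because $\log A\le0$ and $\log K(x,\cdot)$ is $\nu_x$-integrable.
\end{proof}

\section{Similarity Transport without Domination}

\subsection{An exact criterion with side information}

Suppose $X$ is recorded together with a variable $S$ that has its own similarity kernel $J$ and is left untouched by the channel. That is, $Y$ has law $W_X$ given $(X,S)$. As in~\cite{gait}, the pair $(X,S)$ carries the product kernel $K\otimes J$, with values $K(x,x')J(s,s')$. We also allow the channel an entropy budget $c(x)$ at input $x$. Data processing is the case $c=0$.

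\begin{theorem}[The geometric-mean rule]
\label{thm:exact}
For a transport $(K,W,L)$ and a measurable $c:\mathsf X\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K(x,x')\le e^{c(x)}G(x,x')$ for all $x,x'$.
\item[(b)] For every side space, every similarity kernel $J$ on it, and every joint law of $(X,S)$,
\[
  H_{L\otimes J}(Y,S)\le H_{K\otimes J}(X,S)+\E\,c(X).
\]
\end{enumerate}
In particular, $G\ge K$ implies $\Delta=0$.
\end{theorem}

\begin{proof}
The geometric mean for the channel $(X,S)\mapsto(Y,S)$ is $G\otimes J$. Under (a), Lemma~\ref{lem:local} bounds the local excess at $(x,s)$ by $c(x)$, which gives (b).

Assume (b), and fix $x,x'$ with $K(x,x')>0$. Take the side space $\{0,\dots,m\}$ with $J(0,i)=1$ for all $i$ and $J(i,j)=0$ for distinct $i,j\ge1$. Give $(x',0)$ probability $t\in(0,1)$, and give $(x,i)$ probability $(1-t)/m$ for each $i\ge1$. The input typicalities are at least $t$ and $tK(x,x')$, respectively. For $i\ge1$, the output $(y,i)$ has typicality at most $tA(y,x')+1/m$. Dropping the nonnegative contribution of $S=0$ to the output entropy, we obtain
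\[
  -(1-t)\,\E_x\log\bigl(tA(Y,x')+1/m\bigr)
  \le-\log t-(1-t)\log K(x,x')+tc(x')+(1-t)c(x).
\]
Monotone convergence as $m\to\infty$ gives
\[
  (1-t)\log\frac{K(x,x')}{G(x,x')}\le-t\log t+tc(x')+(1-t)c(x).
\]
Letting $t\to0$ proves (a).
\end{proof}

A natural budget is $c(x)=H_L(W_x)=-\log G(x,x)$, when this is finite. For constant $S$, the inequality in (b) then reads $H_L(Y)-H_L(Y\mid X)\le H_K(X)$, with conditional entropy as in~\cite[Def.~4.1]{miller}. This is the analogue of $I(X;Y)\le H(X)$.

\begin{example}[Gaussian noise]
On a Euclidean space, let $K(x,x')=e^{-|x-x'|^2/2a}$ and $L(y,y')=e^{-|y-y'|^2/2b}$, and let $W$ add centered Gaussian noise of covariance $vI$, where $a,b,v>0$. Then $A(y,x')$ is a constant multiple of $e^{-|y-x'|^2/2(b+v)}$, so
\[
  G(x,x')=G(x,x)\,e^{-|x-x'|^2/2(b+v)}.
\]
With $c(x)=H_L(W_x)$, statement (b) holds exactly when $a\le b+v$.
\end{example}

\subsection{What two-point laws detect}

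From now on there is no budget. Two-point laws come close to forcing $G\ge K$.

\begin{lemma}[The two-point inequality]
\label{lem:two}
Suppose a transport passes the two-point test. Then $A(\cdot,x)=1$ almost everywhere under $W_x$ for each $x$, and $M\ge K$. Whenever $K(x,x')>0$,
\begin{equation}
  \log\frac{K(x,x')}{G(x,x')}\le M(x,x')-K(x,x').
  \label{eq:two}
\end{equation}
\end{lemma}

\begin{proof}
The point mass at $x$ gives $-\E_x\log A(Y,x)\le0$. This proves the first claim and settles the case $x=x'$.

For $x\ne x'$, write $K,M,G$ for the values at $(x,x')$, suppose $K>0$, and take $\mu_t=t\delta_x+(1-t)\delta_{x'}$. By the first claim,
\begin{align*}
  H_L(\mu_tW)&=-t\,\E_x\log\bigl(t+(1-t)A(Y,x')\bigr)
     -(1-t)\,\E_{x'}\log\bigl(1-t(1-A(Y,x))\bigr),\\
  H_K(\mu_t)&=-t\log\bigl(t+(1-t)K\bigr)-(1-t)\log\bigl(1-t(1-K)\bigr).
\end{align*}
Divide by $t$ and let $t\to0$. In the first line use monotone convergence, the bound $-\log(1-u)\ge u$, and the symmetry of $M$. The test gives
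\[
  -\log G+1-M\le-\log K+1-K,
\]
which is \eqref{eq:two}. Since $G\le M$, it follows that $K+\log K\le M+\log M$, so $K\le M$.
\end{proof}

\begin{corollary}[Repeated use of a channel]
\label{cor:tensor}
The condition $G\ge K$ holds if and only if $(K^{\otimes m},W^{\otimes m},L^{\otimes m})$ has maximal excess zero for every $m\ge1$.
\end{corollary}

\begin{proof}
The geometric mean of the $m$th power is $G^{\otimes m}$, so Theorem~\ref{thm:exact} gives one direction. For the other, apply \eqref{eq:two} to $(x,\dots,x)$ and $(x',\dots,x')$. When $K(x,x')>0$, this gives $m\log(K(x,x')/G(x,x'))\le1$ for every $m$.
\end{proof}

\subsection{Comparison with the max rule}

We first record cases in which the deterministic theorem carries over unchanged.

\begin{proposition}[When domination is necessary]
\label{prop:rigid}
Suppose $K$ is $\{0,1\}$-valued, or $L$ is positive semidefinite, or $L$ is metric. Then passing the two-point test implies domination.
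\end{proposition}

\begin{proof}
If $K(x,x')=1$, then $M(x,x')=1$ by Lemma~\ref{lem:two}, so $L=1$ almost everywhere under $W_x\otimes W_{x'}$. This covers the first case. In the other two, outputs with similarity $1$ have identical rows in $L$. Lemma~\ref{lem:two} provides an output $y_x$ with $L(y_x,\cdot)=1$ almost everywhere under $W_x$. Hence $L$ is almost everywhere constant under $W_x\otimes W_{x'}$, with value $M(x,x')\ge K(x,x')$.
\end{proof}

Outside these cases domination can be very wasteful. For a law of full support on a finite space, the max rule assigns to two outputs the largest similarity between inputs that can produce them~\cite[Def.~3.3]{miller}.

\begin{proposition}[The max rule can lose almost everything]
\label{prop:waste}
Let $h>0$ and $\varepsilon\in(0,1)$. There are a finite space, a kernel $K(x,x')=e^{-|g(x)-g(x')|}$ with $g$ real-valued, a channel, and a law with $H_K(X)\ge h$, with the following properties. The max rule has output entropy at most $\varepsilon$, while some output kernel $L$ with $G\ge K$ has $H_L(Y)\ge H_K(X)-\varepsilon$.
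\end{proposition}

\begin{proof}
Let $\mathsf X=\mathsf Y=\{1,\dots,m\}\times\{1,\dots,r\}$ carry the uniform law, and put $g(i,j)=i+\varepsilon j/r$. Summing a geometric series shows that $1/(em)\le\tau_K\le5/m$. Fix $m\ge5e^h$, so that $H_K(X)\ge h$.

The channel keeps $j$ and, with probability $\eta>0$, redraws $i$ uniformly. It preserves the uniform law. Any two outputs can come from inputs with the same first coordinate, so the max rule gives them similarity at least $e^{-\varepsilon}$. Its entropy is therefore at most $\varepsilon$.

For $\rho\in(0,1)$, let $L=1$ on pairs with equal second coordinates and $L=K^\rho$ on all other pairs. Since $K\ge e^{-m}$,
\[
  \tau_L\le e^{m(1-\rho)}\tau_K+1/r\le\bigl(e^{m(1-\rho)}+em/r\bigr)\tau_K .
\]
Choose $\rho$ and $r$ so that the last factor is at most $e^\varepsilon$. Then $H_L(Y)\ge H_K(X)-\varepsilon$ for every $\eta$. On pairs with equal second coordinates, $G=1$. On each of the finitely many other pairs, $G\to K^\rho>K$ as $\eta\to0$. A small $\eta$ thus gives $G\ge K$.
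\end{proof}

\section{The One-Nat Threshold}

We now consider one use of the channel with no side information. The condition $\Delta=0$ lies between the sufficient condition $G\ge K$ and the necessary condition \eqref{eq:two}. This section measures the room between them.

\subsection{The upper bound}

\begin{theorem}[Two-point laws certify data processing up to one nat]
\label{thm:onenat}
If a transport passes the two-point test and $H_K(X)=h<\infty$, then
\[
  H_L(Y)\le h+1-e^{-h}.
\]
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, $\int K(x,\cdot)\,d\nu_x\ge\tau_K(x)$. Lemmas~\ref{lem:local} and~\ref{lem:two} therefore give
\begin{equation}
  d(x)\le\int\bigl(M(x,x')-K(x,x')\bigr)\,d\nu_x(x')\le1-\tau_K(x).
  \label{eq:localone}
\end{equation}
Average over $x$, and use $\E\tau_K(X)\ge e^{-h}$, which is Jensen's inequality.
\end{proof}

\subsection{A channel that appends one bit}

To approach this bound we use rare outputs that are extremely dissimilar to most others. A law with small support cannot exploit them, because each input's own mass keeps its outputs typical. A widely spread law removes that protection.

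\begin{definition}[Graph transport]
Let $\Gamma$ be a finite simple graph, let $\kappa,\eta\in(0,1)$, and let $N\ge2$ be an integer. The inputs are the vertices of $\Gamma$, with $K(x,x')=\kappa$ for all $x\ne x'$. The output is $Y=(X,B)$, where $B$ is an independent bit with $\Pp(B=1)=\eta$. Set
\[
  L\bigl((x,b),(x',b')\bigr)=
  \begin{cases}
    1 & \text{if $x,x'$ are equal or adjacent, or if $b=b'=0$},\\
    1/N & \text{otherwise}.
  \end{cases}
\]
We write $h=\log(1/\kappa)$.
\end{definition}

If $p$ is uniform on an independent set of $N$ vertices, each output $(x,1)$ in the support has typicality at most $2/N$. Hence
\begin{equation}
  H_K(p)=-\log\Bigl(\kappa+\frac{1-\kappa}{N}\Bigr)\le h,\qquad
  H_L(pW)\ge\eta\log(N/2).
  \label{eq:uniform}
\end{equation}
The main step is to control every law whose support has no large independent set.

\begin{lemma}[Supports without large independent sets]
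\label{lem:graph}
Let $k\ge1$ and $2\eta\le1-\kappa$. Suppose that some $s>0$ satisfies
\begin{equation}
  s\le\eta\min\{\kappa,1/k\},\qquad
  \eta\log\frac1s\le h-(1-\kappa)-\eta,\qquad
  \eta\log N\le h+(1-\kappa)-5\eta .
  \label{eq:conditions}
\end{equation}
Then $D(p)\le0$ for every law $p$ whose support contains no independent set of more than $k$ vertices.
\end{lemma}

\begin{proof}
Put $a=1-\kappa$ and $\ell(z)=-\log(\kappa+az)$, so that $-\log\tau_K(x)=\ell(p_x)$. The first condition gives $\ell(s)\ge h-s/\kappa\ge h-\eta$.

We consider only vertices in the support. Let $z_x\ge p_x$ be the total mass of $x$ and its neighbors. The output $(x,1)$ has typicality at least $\max\{z_x,1/N\}$, and $(x,0)$ has typicality at least $1-\eta(1-z_x)$. Since $-(1-\eta)\log(1-u)\le u$ for $0\le u\le\eta$,
\begin{equation}
  d(x)\le\eta\log\min\{1/z_x,N\}+\eta(1-z_x)-\ell(p_x).
  \label{eq:graphlocal}
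\end{equation}

Call $x$ \emph{light} if $z_x<s$, and let $t$ be the total mass of the light vertices. A maximal independent set among them has at most $k$ members, and its closed neighborhoods cover all light vertices. Thus $t\le ks\le\eta$. For a light vertex, \eqref{eq:graphlocal} and the third condition give
\[
  d(x)\le\eta\log N+\eta-(h-\eta)\le a-3\eta .
\]

For the other vertices, let $q(u)=-\log(1-u)-u=\sum_{j\ge2}u^j/j$, so that
\[
  \ell(z)=a(1-z)+q\bigl(a(1-z)\bigr),\qquad \log(1/z)=(1-z)+q(1-z).
\]
The second condition gives
\[
  q\bigl(a(1-s)\bigr)\ge h-\eta-a\ge\eta\log(1/s)\ge\eta\,q(1-s).
\]
The series for $q$ has nonnegative coefficients, so $v\mapsto\log q(e^v)$ is convex. Therefore $q(au)/q(u)$ is nonincreasing in $u$, and $q(au)\ge\eta q(u)$ for all $0\le u\le1-s$. For $z_x\ge s$ this yields
\[
  \eta\log(1/z_x)+\eta(1-z_x)-\ell(z_x)\le-(a-2\eta)(1-z_x).
\]
Also $\ell'\le-a$ on $[0,1]$, so $\ell(p_x)\ge\ell(z_x)+a(z_x-p_x)$. Substituting into \eqref{eq:graphlocal} gives
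\[
  d(x)\le-(a-2\eta)(1-p_x)\le-(a-2\eta)t
\]
for every vertex that is not light. Averaging the two bounds,
\[
  D(p)\le t(a-3\eta)-(1-t)t(a-2\eta)=t\bigl(t(a-2\eta)-\eta\bigr)\le0. \qedhere
\]
\end{proof}

\begin{theorem}[Sharpness at every entropy]
\label{thm:sharp}
For every $h>0$ and $k\ge2$, there is a sequence of finite transports passing the $k$-point test, with input laws such that
\[
  H_K(X)\to h,\qquad H_L(Y)\to h+1-e^{-h}.
\]
\end{theorem}

\begin{proof}
Take the edgeless graph on $N$ vertices, with $\kappa=e^{-h}$,
\[
  \eta=\frac{h+1-\kappa}{5+\log N},\qquad s=\eta\min\{\kappa,1/k\}.
\]
The first and third conditions in \eqref{eq:conditions} hold with equality. As $N\to\infty$, both $\eta$ and $\eta\log(1/s)$ tend to zero, while $h-(1-\kappa)>0$. So Lemma~\ref{lem:graph} applies for large $N$, and the $k$-point test is passed. For the uniform law, \eqref{eq:uniform} and Theorem~\ref{thm:onenat} give the two limits.
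\end{proof}

If $h$ may grow with $N$, a large constant ratio $N/k$ already brings the excess close to one.

\begin{lemma}[Parameters for an excess near one]
\label{lem:param}
Let $N>k\ge1$ be integers, and suppose
\[
  \max\Bigl\{\frac{\log\log N}{\log N},\ \frac{4}{\log(N/k)}\Bigr\}\le\eta\le\frac17,
  \qquad
  6\eta\le h+1-\eta\log N\le7\eta .
\]
Then the conclusion of Lemma~\ref{lem:graph} holds, and the uniform law on any independent set of $N$ vertices has excess at least $1-8\eta$.
\end{lemma}

\begin{proof}
Write $\Lambda=\log N$, so $\Lambda\ge4/\eta$. Then $h\ge\eta\Lambda-1\ge\log\Lambda-1>\log(1/\eta)$. Hence $\kappa\le\eta$ and $2\eta\le1-\kappa$. Also $h\le\eta\Lambda\le\Lambda/7$.

Take $s=e^{2/\eta}/N$. Then $\log(s/\eta)\le3/\eta-\Lambda$. This is at most $-\log k$, and also at most $-\Lambda/4\le-h$, which proves the first condition in \eqref{eq:conditions}. The other two follow from
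\[
  \eta\log(1/s)=\eta\Lambda-2\le h-1-6\eta,\qquad
  \eta\Lambda\le h+1-6\eta\le h+1-\kappa-5\eta .
\]
By \eqref{eq:uniform}, the uniform law has excess at least $\eta\Lambda-\eta\log2-h\ge1-8\eta$.
\end{proof}

\subsection{The computational threshold}

We use the following consequence of the PCP theorem~\cite{fglss,as,almss}. For every fixed integer $C\ge2$, given a graph and an integer $k\ge1$, it is NP-hard to distinguish independence number at most $k$ from independence number at least $Ck$.

\begin{theorem}[Certifying data processing]
\label{thm:hard}
Fix $\theta>0$. Consider the problem of distinguishing $\Delta=0$ from $\Delta\ge\theta$ for finite transports given by rational matrices.
\begin{enumerate}
\item[(a)] If $\theta\ge1$, the problem is solvable in polynomial time.
\item[(b)] If $\theta<1$, it is NP-hard, even when $K$ is constant off the diagonal and $W$ appends an independent bit whose bias depends only on $\theta$.
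\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\kappa_0$ be the least positive entry of $K$, and let $c^*$ be the maximum of $\log(K/G)$ over pairs with $K>0$. If $\Delta=0$, then $c^*\le1-\kappa_0$ by \eqref{eq:two}. If $\Delta\ge1$, then $c^*\ge1$ by Lemma~\ref{lem:local}. The entries of $A$ are rational, so we can detect exactly whether $c^*=\infty$. Otherwise each $\log(K/G)$ is an explicit rational combination of logarithms of rationals. We compute $c^*$ to within $\kappa_0/3$ in polynomial time, which separates the two cases.

(b) Fix a rational $\eta$ with $0<\eta\le(1-\theta)/8$. Fix an integer $C\ge e^{4/\eta}$ such that $\log\log N\le\eta\log N$ for all $N\ge C$. Given a graph $\Gamma$ and an integer $k$, put $N=Ck$ and choose a rational
\[
  \kappa\in\bigl[e^{1-7\eta}N^{-\eta},\ e^{1-6\eta}N^{-\eta}\bigr].
\]
The endpoints have the fixed ratio $e^\eta$, so $\kappa$ and the graph transport can be computed in polynomial time. Lemma~\ref{lem:param} applies. If the independence number is at most $k$, then $\Delta=0$. If it is at least $N$, then $\Delta\ge1-8\eta\ge\theta$.
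\end{proof}

In particular, deciding whether a finite transport satisfies \eqref{eq:dpi} for all laws is coNP-hard. For deterministic maps, Miller's theorem decides this by comparing matrix entries.

\subsection{Tests on larger supports}

Let $\gamma(n,k)$ be the supremum of $\Delta$ over all transports that have $n$ input states and pass the $k$-point test.

\begin{theorem}[The gap on $n$ states]
\label{thm:finite}
For $2\le k<n$,
\begin{equation}
  \max\Bigl\{\frac{\log(1+\log n)}{\log n},\ \frac1{23+6\log(n/k)}\Bigr\}
  \le1-\gamma(n,k)\le
  8\max\Bigl\{\frac{\log\log n}{\log n},\ \frac4{\log(n/k)}\Bigr\}.
  \label{eq:finite}
\end{equation}
In particular, $\gamma(n,k)\to1$ if and only if $n/k\to\infty$. For each fixed $\delta\in(0,1)$, as $n\to\infty$ and uniformly in $2\le k\le n^{1-\delta}$,
\begin{equation}
  \gamma(n,k)=1-\frac{\log\log n+O(1)}{\log n}.
  \label{eq:second}
\end{equation}
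\end{theorem}

\begin{proof}
Let $\eta$ be the maximum on the right of \eqref{eq:finite}. If $\eta>1/7$, the right inequality follows from $\gamma\ge0$. Otherwise apply Lemma~\ref{lem:param} to the edgeless graph with $N=n$.

The two parts of the left inequality are Lemmas~\ref{lem:shannon} and~\ref{lem:sampling} in Appendix~\ref{app:upper}. The first uses the contribution of each state to its own typicality. The second applies the test to the empirical law of $k$ samples. Lemma~\ref{lem:shannon} also gives the upper bound in \eqref{eq:second}, and Appendix~\ref{app:star} constructs a matching example.
\end{proof}

\section{Discussion and Future Directions}

\subsection{Interpretation and Related Work}

\paragraph*{What is forced by data processing.}
The max rule makes two demands. It gives similarity $1$ to outputs of the same input, and it compares outputs of different inputs in the worst case. Lemma~\ref{lem:two} shows that any rule valid for all laws must meet the first demand. Thus a finite channel with no zero entries forces $L\equiv1$, and for such channels Theorem~\ref{thm:exact} is informative only with a positive budget. The second demand can be relaxed to a geometric mean. Doing so requires kernels that are neither metric nor positive semidefinite, but the max rule already produces such kernels. An example is the binary erasure channel with $K=I$, where the erasure symbol has similarity $1$ to two outputs of mutual similarity $0$.

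\paragraph*{Minimality.}
Miller's induced kernel is the least kernel satisfying domination~\cite[Prop.~3.5]{miller}. There need not be a least kernel with $\Delta=0$. Take two inputs of similarity $\kappa\in(0,1)$. Send one to $y_0$, and the other to $y_1$ or $y_2$ with equal probability. Put $L(y_1,y_2)=1$. The choices $(1,\kappa^2)$ and $(\kappa^2,1)$ for $(L(y_0,y_1),L(y_0,y_2))$ both give $G\ge K$. Any kernel below both violates $M\ge K$.

\paragraph*{Relation to earlier work.}
Testing a transport on two-point laws is Miller's idea. His counterexample to concavity~\cite[App.~E]{miller} also uses a star-shaped kernel, as do our Theorem~\ref{thm:exact} and Appendix~\ref{app:star}. The two limits compared in Lemma~\ref{lem:two} are the GAIT divergences~\cite{gait} from $W_x$ to $W_{x'}$ and from $\delta_x$ to $\delta_{x'}$. For contraction of $f$-divergences, Ordentlich and Polyanskiy~\cite{op} show that binary inputs determine the constant of a channel exactly. Theorem~\ref{thm:sharp} rules out such a reduction here for every fixed support size.

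Leinster and Meckes~\cite[\S9]{lm} identify the maximum diversity of a graph with its independence number. With $K\equiv1$ and the identity map, this already makes the \emph{value} of $\Delta$ hard to compute, although deciding whether $\Delta=0$ is then trivial. Our reduction draws on the same connection. Its additional ingredient is Lemma~\ref{lem:graph}, which makes $\Delta$ exactly zero whenever the independence number is small. The contrast between Theorems~\ref{thm:exact} and~\ref{thm:hard} resembles one for linear maps on matrices, where complete positivity has a simple criterion~\cite{choi} and positivity is hard to test~\cite{gurvits}.

\subsection{Further Directions}

\paragraph*{Restricted input kernels.}
The gap left by two-point tests is zero for $\{0,1\}$-valued input kernels and one nat for kernels that are constant off the diagonal. We have not determined it for one-dimensional Laplace kernels.

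\paragraph*{Positive budgets.}
Theorem~\ref{thm:exact} treats every budget when side information is allowed. Without side information, we do not know how well two-point laws certify $H_L(Y)-H_L(Y\mid X)\le H_K(X)$.

\appendix

\section*{Proofs and Technical Lemmas}

\section{Upper bounds on finite spaces}
\label{app:upper}

Here $p$ is a law on $n\ge2$ input states, with Shannon entropy $H(p)$.

\subsection{The contribution of self-similarity}

Put $\varphi(\lambda)=\log(1+\lambda)/\lambda=\int_0^1(1+t\lambda)^{-1}dt$, with $\varphi(0)=1$. The integral shows that $\varphi$ is convex and decreasing.

\begin{lemma}[A bound in terms of Shannon entropy]
\label{lem:shannon}
If the two-point test is passed, then $D(p)\le1-\varphi(H(p))\le1-\varphi(\log n)$.
\end{lemma}

\begin{proof}
We may assume $p$ is not a point mass. Fix $x$ in its support and let $\lambda=-\log p_x>0$. For $x'\ne x$, write $K,M,G$ for the values at $(x,x')$, write $A=A(Y,x')$, and set
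\[
  K'=p_x+(1-p_x)K,\qquad A'=p_x+(1-p_x)A,\qquad \xi=\E_x\log(K'/A').
\]
We claim that
\begin{equation}
  \xi\le M-K,\qquad \xi\le\log K'+\lambda(1-M).
  \label{eq:xi}
\end{equation}
If $K=0$, the first bound holds because $A'\ge K'$. Otherwise $A'/K'=(1-w)+wA/K$ with $w=(1-p_x)K/K'\in(0,1)$. Concavity of the logarithm and Lemma~\ref{lem:two} give $\xi\le w\log(K/G)\le w(M-K)\le M-K$. The second bound follows from $-\log A'\le\lambda(1-A)$, which holds by convexity in $A\in[0,1]$.

Add $\lambda$ times the first bound in \eqref{eq:xi} to the second. Since $1-K=(1-K')/(1-e^{-\lambda})$ and $\lambda/(1-e^{-\lambda})\le1+\lambda$,
\[
  (1+\lambda)\xi\le\log K'+\lambda(1-K)\le\log K'+(1+\lambda)(1-K')\le\lambda-\log(1+\lambda).
\]
The last step maximizes over $K'>0$. Hence $\xi\le1-\varphi(\lambda)$.

Because $A(Y,x)=1$ almost surely under $W_x$, the typicalities $\tau_K(x)$ and $\tau_L(Y)$ are the averages of $K'$ and $A'$ over $x'\ne x$ with weights $p_{x'}/(1-p_x)$. By the log-sum inequality, $d(x)$ is at most a convex combination of the values $\xi$. Thus $d(x)\le1-\varphi(-\log p_x)$. Average over $x$ and use the convexity of $\varphi$.
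\end{proof}

\subsection{Testing on an empirical law}

\begin{lemma}[A bound in terms of the tested fraction]
\label{lem:sampling}
If the $k$-point test is passed and $2\le k\le n$, then $D(p)\le1-1/(23+6\log(n/k))$.
\end{lemma}

\begin{proof}
Let $X\sim p$ have output $Y$. Put $r=n/k$, $\varepsilon=1-D(p)$, and
\[
  a=k\tau_K(X),\qquad b=k\tau_L(Y),\qquad v=kp_X,\qquad Z=b/a .
\]
Then $D(p)=-\E\log Z$ and $\E(1/v)\le r$. By Lemma~\ref{lem:two}, $a,b\ge v$ almost surely.

\emph{Two tail bounds.} The integral $\int A(y,x')\,d\nu_x(x')$ is at most $1$ and at most $\tau_L(y)/\tau_K(x)$. So the first inequality in \eqref{eq:localone} gives $d(x)\le\E_x\min\{1,Z\}$, that is,
\[
  1-d(x)\ge\E_x(1-Z)_+\ge0 .
\]
The left side has mean $\varepsilon$. Suppose $x$ is such that $a\le10$ and $v\ge1/(10r)$. Then $Z\ge1/(100r)$. Since $-\log z\le(1-z)(1-\log z)$ on $(0,1]$,
\[
  d(x)\le\bigl(1+\log(100r)\bigr)\E_x(1-Z)_+\le\bigl(1+\log(100r)\bigr)(1-d(x)),
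\]
and so $1-d(x)\ge1/(2+\log(100r))$. Markov's inequality, applied to $(1-Z)_+$, $1/v$ and $1-d(X)$, now gives
\begin{equation}
  \Pp(Z<\tfrac12)\le2\varepsilon,\qquad
  \Pp(a\le10)\le\tfrac1{10}+\varepsilon\bigl(2+\log(100r)\bigr).
  \label{eq:tails}
\end{equation}

\emph{The empirical law.} Let $\widehat p$ be the empirical law of independent draws $X=X_1,X_2,\dots,X_k$ from $p$, where $X_2,\dots,X_k$ are independent of $(X,Y)$. By exchangeability and Jensen's inequality,
\[
  \E H_L(\widehat pW)=\log k-\E\log\Bigl(1+\sum_{j\ge2}A(Y,X_j)\Bigr)\ge\log k-\E\log(1+b).
\]
Likewise $\E H_K(\widehat p)=\log k-\E\log(1+\Sigma)$, where $\Sigma=\sum_{j\ge2}K(X,X_j)$. Write $\tau=\tau_K(X)$. The inequality $t^u\le1-u+ut$ for $u\in[0,1]$ gives
\[
  \E\Bigl[\frac1{1+\Sigma}\Bigm|X\Bigr]=\int_0^1\E[t^\Sigma\mid X]\,dt
  \le\int_0^1(1-\tau+\tau t)^{k-1}dt\le\frac1a .
\]
The left side is also at most $1$, so $\E H_K(\widehat p)\le\log k-\E\log\max\{a,1\}$ by Jensen's inequality. The test applies to every realization of $\widehat p$. Hence $\E\log\max\{a,1\}\le\E\log(1+b)$, and
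\[
  D(p)=\E\log(a/b)\le\E V,\qquad V:=\log\bigl(\min\{a,1\}(1+1/b)\bigr).
\]

\emph{Combining the bounds.} If $Z\ge1/2$, then $1/b\le2/a$. In this case $V\le\log3$, and $V\le1/5$ when $a>10$. If $Z<1/2$, we use
\[
  V\le\log(1+1/v)\le\log(1+10r)+\frac1{10rv}.
\]
With \eqref{eq:tails} and $\E(1/v)\le r$, these bounds give
\[
  1-\varepsilon\le\tfrac15+(\log3)\Bigl(\tfrac1{10}+\varepsilon\bigl(2+\log(100r)\bigr)\Bigr)+2\varepsilon\log(11r)+\tfrac1{10}.
\]
Therefore $0.59\le\varepsilon(13.1+3.1\log r)$, which implies $\varepsilon\ge1/(23+6\log r)$.
\end{proof}

\section{A star attaining the second-order term}
\label{app:star}

This appendix proves the lower bound in \eqref{eq:second}. The inputs are a center $0$ and leaves $1,\dots,m$, where $m=n-1$. Let $K_{0i}=\kappa$ for each leaf $i$, and let $K_{ij}=0$ for distinct leaves. The channel sends $0$ to $0$ and a leaf $i$ to $(i,B)$, where $B$ is a bit with $\Pp(B=1)=\eta$. Set
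\[
  L(0,(i,0))=1,\qquad L(0,(i,1))=\beta,\qquad L((i,b),(j,b'))=\mathbf 1\{i=j\}.
\]
Write $M=1-\eta+\eta\beta$ and $t=p_0$. If $t=0$, then $D(p)=0$. If $t>0$, computing the typicalities gives
\begin{equation}
  D(p)=t\log\frac{t+\kappa(1-t)}{t+M(1-t)}+\sum_{i=1}^mp_iF(p_i/t),\qquad
  F(z):=\log\frac{z+\kappa}{(z+1)^{1-\eta}(z+\beta)^\eta}.
  \label{eq:star}
\end{equation}

With $\Lambda=\log n$ large, choose
\[
  \kappa=\frac1\Lambda,\qquad \beta=\frac{\Lambda^3}{m},\qquad
  g=1-\frac{\log\Lambda+4}{\Lambda},\qquad
  \eta=\frac{g+\log\Lambda}{\log(1/\beta)},\qquad s=(2\kappa)^{1/\eta}.
\]
Then $\beta^\eta=\kappa e^{-g}$ and $\eta=(\log\Lambda+1+o(1))/\Lambda$. It follows that $s=\beta(2e^g)^{1/\eta}=n^{-1+o(1)}$. For large $n$ and all $2\le k\le n^{1-\delta}$, we therefore have $0<g<1$, $ks\le\kappa$, and
\begin{equation}
  g(1+ks)\le g+\kappa\le1-\eta-\kappa\le M-\kappa .
  \label{eq:starslack}
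\end{equation}

The function $\psi(z)=(z+1)^{1-\eta}(z+\beta)^\eta-z$ is concave and positive on $[0,\infty)$, hence nondecreasing. It satisfies $\psi(0)=\kappa e^{-g}$ and $\psi(s)\ge s^\eta-s\ge\kappa$. Since $F(z)=\log((z+\kappa)/(z+\psi(z)))$, we get $F\le g$ everywhere and $F\le0$ on $[s,\infty)$.

If $p$ has at most $k$ atoms, the sum in \eqref{eq:star} is thus at most
\[
  g\min\{1-t,\ kst\}\le g(1+ks)\,t(1-t).
\]
Here we bounded the minimum by the average with weights $t$ and $1-t$. By $\log u\le u-1$, the first term in \eqref{eq:star} is at most $-(M-\kappa)t(1-t)$. So \eqref{eq:starslack} shows that the $k$-point test is passed.

Finally, put $t=\Lambda^{-2}$ and spread the remaining mass evenly over the leaves. Then $z=p_i/t\le\beta/\Lambda$, and $F(z)\ge g-z-z/\beta\ge g-2/\Lambda$. Hence
\[
  D(p)\ge t\log t+(1-t)\Bigl(g-\frac2\Lambda\Bigr)=1-\frac{\log\Lambda+O(1)}{\Lambda}.
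\]
This completes the proof of Theorem~\ref{thm:finite}. \qed

\end{document}
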